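\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\hl}{\widehat\ell}

\title{Minimax Bandit Regret against Upgrade-Only Comparators\\
under Public Library Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reflective agent accumulates policies and observes only the one it executes.
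Li et al.\ show that selection from such a library can cost a factor $\sqrt m$
over $m$ phases. However, their comparator may return to any old policy in every
phase. We study comparators that adopt a policy only when it is created, subject
to a hard budget. For every public schedule of persistent policies with at least
two initial members, and all known per-policy observation probabilities, we
determine the minimax regret on oblivious losses up to universal constants. The
answer is an explicit variational formula. With $K$ policies, $T$ rounds,
observation probability $q$ and at most $S\le K$ upgrades, the worst schedule has
regret $\Theta(\min\{T,\sqrt{KT\log(1+S)/q}\})$. Thus the usual tracking factor
$\sqrt S$ falls to $\sqrt{\log(1+S)}$ and no further. In particular, a library of
order $T/\log T$ policies can force linear regret. For the paid-growth benchmark
of Li et al.\ with sufficiently sparse feedback, we obtain matching bounds that
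interpolate between upgrade-only comparators and their unrestricted class.
\end{abstract}

\section{Introduction}
Reflection produces reusable policies, called \emph{cards}, among which an agent
must then choose. \citet{li2026} bound the counterfactual regret of such an agent
by comparison with a bandit algorithm on a growing library. They support this
analysis with a benchmark that has $B$ cards, $m$ public phases, $T$ rounds and
observation probability $q$. When feedback is sparse, their Theorem~14 places the
minimax regret at $\min\{T,\sqrt{mBT/q}\}$, up to a factor $O(\sqrt{\log B})$ and
additive terms of order $m$.

However, growth plays no part in that lower bound. Its comparator picks an
arbitrary card in each phase, and a fixed library would give the same rate. The
repeated-growth instance in their Appendix~N suggests another comparator. It keeps
a pointer that moves to a new card on acceptance and otherwise stays put. We ask
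how far the benchmark bound can be improved against all such pointers, with the
acceptance decisions made in hindsight. Standard bounds leave the whole range
between $\sqrt{BT/q}$ and $\sqrt{mBT/q}$. We show that neither end is correct.

\paragraph{Contributions.}
Cards persist, at least two are present initially, and observation probabilities
are known. Under these conditions we prove three results.
\begin{enumerate}[leftmargin=*,nosep]
\item \emph{A tight lower bound for each public schedule.} One quantity $\Gamma$,
computed from birth times, observation probabilities and adoption prices, equals
the minimax regret up to universal constants (Theorems~\ref{thm:lower}
and~\ref{thm:main}).
\item \emph{The price of upgrades.} On the worst schedule, $S$ upgrades multiply
the static rate by $\Theta(\sqrt{\log(1+S)})$ until regret becomes linear
(Corollary~\ref{cor:budget}). For unlimited upgrades, this rate is attained
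without advance knowledge of the schedule (Proposition~\ref{prop:online}).
\item \emph{Matching bounds under paid growth.} If the benchmark comparator may
choose freely at $R$ evenly spaced times and otherwise only upgrades, the factor
$m$ becomes $R+\log m$. The bounds match when $q^3T\le B(R+\log m)$, and they
give the exact condition for sublinear regret for every $q$
(Theorem~\ref{thm:paid} and Corollary~\ref{cor:paid}).
\end{enumerate}

\paragraph{Related work.}
Our comparators are the sequences of fresh experts studied with full information
by \citet{mourtada2017}. Without a budget they are also the rankings of
\citet{kleinberg2010}, whose bandit bounds for arbitrary availability are
$O(K\sqrt{T\log K})$ and $\Omega(K\sqrt T)$. \citet{dying2019} treat shrinking
pools with full information. Per-action bounds for sleeping bandits
\citep{nguyen2024} compare with one card at a time, and \citet{zheng2026} study
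arriving arms in a stochastic model. General tracking gives
$\widetilde O(\sqrt{SKT})$ for $S\ge1$ switches \citep{auer2002}, now even for
unknown $S$ on oblivious losses \citep{zhang2026}. We know of no earlier
constant-factor bandit rate for our class, and of no earlier lower bound for it
above the static one.

Our algorithm builds on the square-root potential of \citet{audibert2009} and
\citet{zimmert2021}. Its penalties follow the correction-term idea of
\citet{steinhardt2014} and \citet{chen2021}. The exchange of regret $y$ against
one arm for a cost $1/y$ per round against the others comes from the Pareto
frontier of \citet{lattimore2015}. The step taken here is to make this exchange
at every age of every card, and to pack the resulting tests into one comparator.

\section{Model and reference algorithm}
We first define the game and its complexity. Logarithms are natural. The symbols
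$\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants only.

\subsection{Libraries, comparators, and regret}
\begin{definition}[Growth instance]\label{def:instance}
An instance has rounds $1,\ldots,T$ and cards $1,\ldots,K$. Card $i$ has a birth
time $b_i\in\{1,\ldots,T\}$, an observation probability $q_i\in(0,1]$ and an
adoption price $c_i\in[0,1]$. Cards with $b_i=1$ are \emph{initial}. There are at
least two of them, and their prices are zero. The library at round $t$ is
$\cI_t=\{i:b_i\le t\}$. The learner knows the instance.
\end{definition}

A table of losses $\ell_t(i)\in[0,1]$ is fixed before play. At round $t$ the
learner chooses $I_t\in\cI_t$ and incurs $\ell_t(I_t)$. It sees this loss if a
fresh Bernoulli variable $M_t$ of mean $q_{I_t}$ equals one, and sees an erasure
otherwise. Prices restrict only the comparator.

\begin{definition}[Upgrade path]
An upgrade path is a sequence $\mathbf v$ with $v_t\in\cI_t$ such that
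$v_t\ne v_{t-1}$ implies $b_{v_t}=t$. It is \emph{feasible} if the prices of the
distinct cards it uses sum to at most one. Let $\cV$ be the set of feasible paths.
\end{definition}

The objective is
\[
 \Reg(\mathbf v)=\E\sum_{t=1}^T\bigl(\ell_t(I_t)-\ell_t(v_t)\bigr),\qquad
 \cR^*=\inf_{\text{learners}}\ \sup_\ell\ \max_{\mathbf v\in\cV}\Reg(\mathbf v).
\]
Since the table is oblivious, each comparator is scored on its own history.
Giving every noninitial card the price $1/S$ allows $S$ upgrades. With zero prices,
$\cV$ consists of the rules that always play the top available card of a fixed
ranking. Indeed, such a rule can move only to a newborn, and any upgrade path
arises by ranking its cards from youngest to oldest above all others.

\subsection{Allowances and growth complexity}
\begin{definition}[Growth complexity]
For $z\in[0,\infty)^T$ and $\lambda\ge0$, put
\[
 Z=\lambda+\sum_{s=1}^Tz_s,\qquad
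 y_t(i)=\lambda c_i+\sum_{s=b_i}^tz_s\quad(t\ge b_i),\qquad
 u_t=\sum_{i\in\cI_t}\frac1{q_i\,y_t(i)}.
\]
Call $(z,\lambda)$ \emph{admissible} if every $y_t(i)$ is positive. Define
\begin{equation}\label{eq:gamma}
 \Gamma=\inf_{(z,\lambda)\ \mathrm{admissible}}
 \Bigl\{Z+\sum_{t=1}^T\min\{1,u_t\}\Bigr\}.
\end{equation}
\end{definition}
Read $y_t(i)$ as the regret allowed against holding card $i$ from birth through
round $t$. These allowances total at most $Z$ along any feasible path. The term
$u_t$ is the exploration cost of meeting all of them at round $t$. A round can
instead be abandoned at cost one.

\subsection{Growing-library inverse-square weights}
\begin{algorithm}[h]
\caption{Inverse-Square Weights with Penalties}\label{alg}
\begin{algorithmic}[1]
\Require Deterministic scales $r_t(i)>0$ and penalties $\beta_t(i)\ge0$ for $t\ge b_i$
\For{$t=1,\ldots,T$}
 \State Set $a_t(i)\gets0$ for each card born at $t$.
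 \State Find $\mu_t$ such that all $x_t(i)=a_t(i)+\beta_t(i)-\mu_t$ are positive
 and $\sum_{i\in\cI_t}r_t(i)^2/x_t(i)^2=1$.
 \State Draw $I_t$ from $p_t(i)=r_t(i)^2/x_t(i)^2$.
 \State Set $\hl_t(i)\gets\mathbf1\{I_t=i\}M_t\ell_t(i)/(p_t(i)q_i)$ and
 $a_{t+1}(i)\gets x_t(i)+\hl_t(i)$ for $i\in\cI_t$.
\EndFor
\end{algorithmic}
\end{algorithm}
In Algorithm~\ref{alg}, the sum in line~3 increases continuously from zero to
infinity as $\mu_t$ increases to $\min_i(a_t(i)+\beta_t(i))$. Hence $\mu_t$
exists and is unique. Set $r_t(i)=0$ for $t<b_i$.

\begin{lemma}[Potential bound]\label{lem:potential}
Put $g_t(i)=2(r_t(i)-r_{t-1}(i))+1/(q_ir_t(i))$. For every upgrade path,
\begin{equation}\label{eq:potential}
 \Reg(\mathbf v)\le\E\sum_t\beta_t(v_t)
 +\E\sum_t\sum_{i\in\cI_t}\Bigl(g_t(i)\sqrt{p_t(i)}-\beta_t(i)p_t(i)\Bigr).
\end{equation}
This also holds if $\ell_t$ and $v_t$ depend on the history before round $t$.
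\end{lemma}
A penalty offsets the exploration cost of its card, but it is charged only while
the comparator holds that card.

\section{Minimax regret guarantees}
We state the bounds for an arbitrary instance and then evaluate them.

\subsection{The lower bound and the main guarantee}
\begin{theorem}[Hard tables]\label{thm:lower}
Let $c_0=1/184320$. Every growth instance has a joint distribution of a binary
table $\ell$ and a path $\mathbf v\in\cV$ such that
\[
 \E\sum_t\ell_t(I_t)\ge\frac T2\quad\text{for every learner},\qquad
 \E\sum_t\ell_t(v_t)\le\frac T2-c_0\Gamma.
\]
\end{theorem}
The construction in Appendix~\ref{app:lower} gives a card up to one test window
for each doubling of its allowance. The card is usually slightly bad in these
windows. Occasionally it is good in one of them, by enough to repay all its
earlier excess loss. This event is too rare to make searching for it profitable.
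A comparator that knows the table still collects a constant fraction of the gains.

\begin{theorem}[Minimax regret of a growth instance]\label{thm:main}
Every growth instance satisfies
\[
 c_0\Gamma\le\cR^*\le3\Gamma.
\]
The upper bound also holds for regret on realized losses when the losses and the
feasible path are chosen predictably from the history.
\end{theorem}
The last assertion allows the history dependence permitted in the selection
theorem of \citet[Theorem~6]{li2026}. It is not a policy-regret claim for
responsive losses. Appendix~\ref{app:upper} proves the upper bound.

\subsection{Upgrade budgets and birth schedules}
\begin{corollary}[Price of $S$ upgrades]\label{cor:budget}
Let $q_i=q$, and give every noninitial card the price $1/S$, where $1\le S\le K$.
The largest value of $\cR^*$ over birth schedules with $K\ge2$ cards and $T$ rounds
satisfies
\[
 \max_{\text{schedules}}\cR^*\asymp
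 \min\Bigl\{T,\sqrt{KT\log(1+S)/q}\Bigr\}.
\]
\end{corollary}

\paragraph{Two concrete schedules.}
Take $q=1$, zero prices, two initial cards and $K-2$ further births. If one card
is born every $n$ rounds and $T=(K-1)n$, Appendix~\ref{app:rates} gives
$\cR^*\asymp\min\{T,\sqrt{KT\log K}\}$. Regret is therefore linear when
$K\asymp T/\log T$. With full information, exponential weights over the $2^{K-1}$
paths has regret $O(\sqrt{KT})=o(T)$ on the same instance. If instead the births
occupy rounds $2,\ldots,K-1$ and $K\le T$, choosing $z_K=\sqrt{KT}$ and letting
the other coordinates tend to zero gives $\Gamma\le3\sqrt{KT}$. The two classes
have equally many paths, so the logarithm comes from the timing of births.

\begin{proposition}[Unannounced births]\label{prop:online}
Let $q_i=q$. Suppose the schedule is fixed before play, but the learner knows only
$K,T,q$ and sees each birth when it occurs. A tuning of Algorithm~\ref{alg} has
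regret at most $\sqrt{8KT(1+\log K)/q}$ against every upgrade path.
\end{proposition}

\section{Matching bounds under paid growth}
\subsection{The paid-growth model}
The benchmark of \citet[Section~4]{li2026} has $m$ phases of $n$ rounds, with
$T=mn$ and an integer $B\ge4m$. In phase $j=0,\ldots,m-1$ the library contains the
first
\[
 K_j=\lceil B/2\rceil+\bigl\lfloor(j+1)\lfloor B/2\rfloor/m\bigr\rfloor
\]
cards. The table is binary and oblivious, and $q_i=q$. Learner and comparator each
pay half their table loss plus half their number of switches.

Let $R$ divide $m$, and split the phases into $R$ equal consecutive \emph{epochs}.
The class $\cV_R$ contains the paths that choose any available card at the start
of an epoch and otherwise move only to a card at its birth. Thus $\cV_1$ is the
upgrade class, and $\cV_m$ is the original benchmark class. Write
$\cR^*_{\rm paid}$ for the minimax regret against $\cV_R$.

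\begin{theorem}[Paid growth with $R$ free choices]\label{thm:paid}
Put $D=B(R+\log m)$. For every $q\in(0,1]$,
\[
 \min\Bigl\{T,\sqrt{DT/q}\Bigr\}\lesssim\cR^*_{\rm paid}\lesssim
 \min\Bigl\{T,\sqrt{DT/q}+D^{1/3}T^{2/3}\Bigr\}.
\]
In particular, $\cR^*_{\rm paid}\asymp\min\{T,\sqrt{DT/q}\}$ whenever $q^3T\le D$.
\end{theorem}
In this sparse regime, all the births together cost as much as $\log m$ free
choices. At $R=m$, the theorem removes the logarithmic and additive gaps of
\citet[Theorem~14]{li2026} on the range $q^3T\le mB$. That range is slightly
narrower than their $q^3T\le mB\log B$.

\subsection{Proof outline and sublinear regimes}
The lower bound applies Theorem~\ref{thm:lower} once to the whole schedule and once
to each epoch. The upper bound uses a tuning whose distribution changes only after
an observation or a birth, so it needs few switches. Appendix~\ref{app:paid} gives
the details. Dividing both bounds by $T$ yields the following criterion.

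\begin{corollary}[Learnable families]\label{cor:paid}
Along any family of paid-growth instances, $\cR^*_{\rm paid}/T\to0$ if and only if
$B(R+\log m)/(qT)\to0$.
\end{corollary}
We do not claim that the upper bound is tight when $q^3T>D$. For a fixed library
and $q=1$, \citet{gan2026} shows that the optimal switching-cost rate is below
$K^{1/3}T^{2/3}$ by a power of a logarithm.

\section{Conclusion}
Against upgrade-only comparators, the cost of selecting from a persistent public
library is given by~\eqref{eq:gamma} up to constants. Upgrades are much cheaper
than arbitrary switches, but regular growth forces a logarithm because each card
must be retested at many ages. The results concern selection with known,
time-constant observation probabilities. They do not cover retired cards, and
their use for a native controller still needs the transfer conditions of
\citet{li2026}. The proofs below have not been formalized in Lean.

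\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{The lower bound for an arbitrary schedule}\label{app:lower}
\subsection{Cells}
Fix an admissible $(z,\lambda)$. The allowance $y_t(i)$ is nondecreasing in $t$.
For an integer $k\ge0$ and $Y=2^ky_{b_i}(i)$, the set
\[
 J=\{t:\ b_i\le t\le T,\ Y\le y_t(i)<2Y\}
\]
is therefore an interval. If it is nonempty, we call it a \emph{cell} of card $i$
with \emph{level} $Y$. The cells of $i$ partition $[b_i,T]$. The levels of the
cells of $i$ that precede a cell of level $Y$ sum to less than $Y$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Step 1. A fractional packing.}
Minimize $F=Z+\sum_t\log(1+u_t)$ over admissible pairs. A minimizer exists because
$F\ge Z$ and $F$ tends to infinity when any allowance tends to zero. Fix one, and
put
\[
 f_t(i)=\frac1{(1+u_t)\,q_i\,y_t(i)^2}\qquad(t\ge b_i).
\]
The partial derivatives of $F$ in $z_s$ and $\lambda$ are nonnegative there. This
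says that
\begin{equation}\label{eq:load}
 \sum_{(i,t):\,b_i\le s\le t}f_t(i)\le1\quad\text{for every }s,\qquad
 \sum_{i,t}c_if_t(i)\le1.
\end{equation}
Call $f_t(i)y_t(i)$ the \emph{value} of the pair $(i,t)$. The derivative of
$F(\alpha z,\alpha\lambda)$ vanishes at $\alpha=1$, which gives the second identity
in
\begin{equation}\label{eq:value}
 \sum_{i\in\cI_t}f_t(i)y_t(i)=\frac{u_t}{1+u_t}\le1,\qquad
 \sum_t\frac{u_t}{1+u_t}=Z.
\end{equation}
The total value is thus $Z$. Since $\min\{1,u\}\le2u/(1+u)$, we also have
$\Gamma\le3Z$.

\paragraph{Step 2. Removing an anchor and the short cells.}
Choose as the \emph{anchor} an initial card with the largest $q_i$. Any other
initial card has the same allowances and at least as much value. Hence the anchor
has value at most $Z/2$.

Call a cell \emph{short} if $|J|<Y/16$. Since $Y\le Z$, the short cells containing
$T$ cover at most $Z/16$ rounds. Consider a short cell $J=[s,s']$ of card $i$ with
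$s'<T$. We have $y_{s'+1}(i)\ge2Y$. Also $y_{s-1}(i)<Y$ if $s>b_i$, and $y_s(i)=Y$
if $s=b_i$. In both cases
\[
 z_s+\cdots+z_{s'+1}\ge Y>16|J|.
\]
Take a minimal subfamily of these intervals, over all cards, with the same union.
No round lies in three of its intervals, and their right endpoints are distinct.
So each round lies in at most three extended intervals $[s,s'+1]$, and the union
has at most $3Z/16$ rounds. By~\eqref{eq:value}, all short cells together have
value at most $Z/4$.

Let $\mathcal C$ be the family of cells that are not short and do not belong to
the anchor. For $e\in\mathcal C$, write $i_e,J_e,Y_e$ for its card, interval and
level, and put $b_e=b_{i_e}$ and $f_e=\sum_{t\in J_e}f_t(i_e)$. These cells have
value at least $Z/4$, and $y_t(i_e)<2Y_e$ on $J_e$. Therefore
\begin{equation}\label{eq:V}
 V:=\sum_{e\in\mathcal C}f_eY_e\ge Z/8\ge\Gamma/24.
\end{equation}
By~\eqref{eq:load} at $s=b_i$, the weights $f_e$ of any one card sum to at most one.

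\paragraph{Step 3. Test windows and conflicts.}
Let $t_e$ be the first round of $J_e$ at which the running sum of $f_t(i_e)$ reaches
$f_e/2$. The parts of $J_e$ with $t\le t_e$ and with $t\ge t_e$ each have weight at
least $f_e/2$. Define the \emph{window} $W_e$ as the shortest initial part of $J_e$
that contains $t_e$ and has at least $Y_e/16$ rounds. It exists because $e$ is not
short. Let $n_e$ be its length and $\tau_e$ its last round. As
$f_t(i_e)\le1/(q_{i_e}Y_e^2)$ on $J_e$,
\begin{equation}\label{eq:window}
 n_e\ge Y_e/16,\qquad \tau_e-t_e\le Y_e,\qquad f_e\le\frac{2n_e}{q_{i_e}Y_e^2}.
\end{equation}
Two distinct cells \emph{conflict} if their spans $[b_e,\tau_e]$ intersect. We
claim that
\begin{equation}\label{eq:conflict}
 \sum_{\{e,e'\}\ \text{in conflict}}f_ef_{e'}\min\{Y_e,Y_{e'}\}\le4V.
\end{equation}
Name each pair so that $b_e\le b_{e'}\le\tau_e$. First consider pairs with
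$b_{e'}\le t_e$, and fix $e'$. At least half the weight of each such $e$ is counted
in~\eqref{eq:load} at $s=b_{e'}$, so these $f_e$ sum to at most two. Such pairs
contribute at most $2V$.

For the other pairs, fix $e$, so that $t_e<b_{e'}\le\tau_e$. Expand each $f_{e'}$
as a sum over rounds $t\ge b_{e'}$, and split at $\tau_e$. Using~\eqref{eq:value},
\eqref{eq:load} and~\eqref{eq:window},
\[
 \sum_{e'}f_{e'}\min\{Y_e,Y_{e'}\}
 \le\sum_{t_e<t\le\tau_e}\sum_{i\in\cI_t}f_t(i)y_t(i)
   +Y_e\sum_{(i,t):\,b_i\le\tau_e<t}f_t(i)\le2Y_e.
\]
These pairs also contribute at most $2V$, which proves~\eqref{eq:conflict}.

\paragraph{Step 4. The random table.}
Put $\gamma=1/10$ and $\Delta_e=Y_e/(128n_e)\le1/8$. Independently for each card
$i$, draw a state $\theta_i$. It equals a given cell $e\in\mathcal C$ of that card
with probability $\gamma f_e$, and equals $\varnothing$ otherwise. The latter has
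probability at least $9/10$. Call $e$ \emph{active} if $\theta_{i_e}=e$.

Given the states, all losses are independent Bernoulli variables. A card has mean
$1/2$ outside its windows, so the anchor always has mean $1/2$. On $W_e$, the mean
of card $i_e$ is
\[
 \begin{cases}
 1/2-2\Delta_e&\text{if $e$ is active},\\
 1/2&\text{if an earlier cell of this card is active},\\
 1/2+\Delta_e&\text{otherwise}.
 \end{cases}
\]

\paragraph{Step 5. No learner beats one half.}
Fix $e$, write $i=i_e$, and let $N_e\le n_e$ count plays of $i$ during $W_e$.
Condition on the learner's private randomness and the states of all other cards.
Let $P_0$ and $P_e$ be the laws of the visible history through $\tau_e$ given
$\theta_i=\varnothing$ and $\theta_i=e$, with expectations $\E_0$ and $\E_e$. Up to
that round, the means differ only for card $i$ on $W_e$.

The divergence between Bernoulli laws with means $a$ and $a'$ is at most
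$(a-a')^2/(a'(1-a'))$. Here this is at most $48\Delta_e^2$, and erasure multiplies
it by $q_i$. The chain rule gives
$\KL(P_0\Vert P_e)\le48q_i\Delta_e^2\E_0N_e$. Pointwise,
$P_e\le2P_0+2(\sqrt{P_e}-\sqrt{P_0})^2$. Together with the standard inequality
$\sum(\sqrt{P_e}-\sqrt{P_0})^2\le\KL(P_0\Vert P_e)$, this yields
\[
 \E_eN_e\le(2+96q_in_e\Delta_e^2)\,\E_0N_e.
\]
This inequality survives averaging over the conditioning. By~\eqref{eq:window},
$f_eq_in_e\Delta_e^2\le2/128^2$. Since $f_e\le1$, it follows that
$f_e\E_eN_e\le3\E_0N_e$. The plays counted by $N_e$ therefore have expected excess
over $1/2$ at least
\[
 \tfrac9{10}\Delta_e\E_0N_e-2\gamma f_e\Delta_e\E_eN_e
 \ge\bigl(\tfrac9{10}-\tfrac6{10}\bigr)\Delta_e\E_0N_e\ge0.
\]
The remaining states of card $i$ contribute nonnegative excess. All plays outside
windows have mean $1/2$, so the learner's expected loss is at least $T/2$.

\paragraph{Step 6. A feasible comparator.}
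We use randomized rounding with alterations. The active cells have expected total
level $\gamma V$. From each conflicting active pair, delete a cell of smaller
level, breaking ties arbitrarily. Two cells are both active with probability at
most $\gamma^2f_ef_{e'}$, so by~\eqref{eq:conflict} this loses at most
$4\gamma^2V$ in expectation.

Next, delete everything if the cards of the originally active cells have total
price above two. Given that $e$ is active, this requires the other such cards to
have total price above one. By independence, \eqref{eq:load} and Markov's
inequality, that has probability at most $\gamma$. The further expected loss is at
most $\gamma^2V$. The survivors thus have expected total level at least
$(\gamma-5\gamma^2)V=V/20$.

The survivors have total price at most two, and each has price at most one. If the
total exceeds one, list them and locate the first cell at which the running price
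exceeds one. That cell, those before it and those after it form three groups of
price at most one. Keep a group of largest total level. If the total is at most
one, keep all survivors. The kept family $\mathcal A$ has disjoint spans, price at
most one, and $\E\sum_{e\in\mathcal A}Y_e\ge V/60$.

Let $\mathbf v$ adopt each card of $\mathcal A$ at its birth and hold it until the
next adoption, using the anchor before the first one. This path is feasible and
depends only on the states. For $e\in\mathcal A$, it gains $2Y_e/128$ relative to
mean $1/2$ on $W_e$. It loses less than $Y_e/128$ on earlier windows of that card
and nothing on later ones. By~\eqref{eq:V}, its expected gain is at least
$V/(128\cdot60)\ge\Gamma/184320$. \qed

\section{Potential and upper-bound proofs}\label{app:upper}
\subsection{Proof of Lemma~\ref{lem:potential}}
We suppress the card index inside sums over $\cI_t$. Put $\Psi_0=0$ and
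\[
 \Phi_t=\sum_i\frac{r_t^2}{x_t}=\sum_ip_tx_t=\sum_ir_t\sqrt{p_t},\qquad
 \Psi_t=\sum_i\frac{r_t^2}{x_t+\hl_t}.
\]
\paragraph{Step 1. A lower bound on the normalizers.}
Averaging the definition of $x_t$ under $p_t$ gives
\[
 \mu_t=\sum_ip_t(a_t+\beta_t)-\Phi_t
 =\Phi_t+\sum_i\bigl(p_ta_t+p_t\beta_t-2r_t\sqrt{p_t}\bigr).
\]
For an old card, $a_t=x_{t-1}+\hl_{t-1}>0$ and
$p_ta_t\ge2r_{t-1}\sqrt{p_t}-r_{t-1}^2/a_t$. For a newborn, $a_t=r_{t-1}=0$. Hence
\[
 \mu_t\ge\Phi_t-\Psi_{t-1}+\sum_i\bigl(p_t\beta_t-2(r_t-r_{t-1})\sqrt{p_t}\bigr).
\]
For $x>0$ and $l\ge0$ we have $1/x-1/(x+l)\ge l/x^2-l^2/x^3$. Thus
$\Phi_t-\Psi_t\ge\sum_i(p_t\hl_t-p_t\hl_t^2/x_t)$. Summing over rounds and dropping
$\Psi_T\ge0$ gives
\begin{equation}\label{eq:mulower}
 \sum_t\mu_t\ge\sum_{t,i}\Bigl(p_t\hl_t-\frac{p_t\hl_t^2}{x_t}
 +p_t\beta_t-2(r_t-r_{t-1})\sqrt{p_t}\Bigr).
\end{equation}

\paragraph{Step 2. An upper bound along a path.}
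An upgrade path partitions time into segments $[b_i,\tau]$, with card $i$ held on
that segment. Unrolling the update gives
$0<a_{\tau+1}(i)=\sum_{t=b_i}^\tau(\hl_t(i)+\beta_t(i)-\mu_t)$. Adding the segments,
\begin{equation}\label{eq:muupper}
 \sum_t\mu_t\le\sum_t\bigl(\hl_t(v_t)+\beta_t(v_t)\bigr).
\end{equation}

\paragraph{Step 3. Expectations.}
Given $x_t,\ell_t,v_t$, the draw has law $p_t$. So $\hl_t(i)$ has conditional mean
$\ell_t(i)$, and $p_t\hl_t^2/x_t$ has conditional mean at most
$1/(q_ix_t)=\sqrt{p_t}/(q_ir_t)$. Combine~\eqref{eq:mulower}
and~\eqref{eq:muupper} and take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The lower bound follows from Theorem~\ref{thm:lower} by averaging over tables. For
the upper bound, fix an admissible $(z,\lambda)$. On rounds with $u_t>1$, play any
card and ignore the feedback, at cost at most one each. Run Algorithm~\ref{alg} on
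the remaining rounds, deferring each birth to the first retained round at or after
it. An upgrade path restricts to an upgrade path of this shorter game.

Consider a cell of card $i$ with level $Y$ and $n\ge1$ retained rounds. On these
rounds set
\[
 \omega_t=\frac1n+2\cdot\mathbf1\{t\text{ is the first of them}\},\qquad
 r_t(i)=r:=\sqrt{n/q_i},\qquad \beta_t(i)=\tfrac12Y\omega_t.
\]
Then $\sum_t\omega_t=3$. Since $1/(q_ir)=r/n$, we have $g_t(i)\le r\omega_t$. The
cell contributes to the second sum in~\eqref{eq:potential} at most
\[
 \sum_t\omega_t\max_{p\ge0}\bigl(r\sqrt p-\tfrac12Yp\bigr)
 =\frac{3n}{2q_iY}\le3\sum_t\frac1{q_iy_t(i)},
\]
where the sums run over its retained rounds. All cells together contribute at most
$3\sum_{t:u_t\le1}u_t$.

The penalties of a cell sum to $3Y/2$. The cells of $i$ meeting a segment
$[b_i,\tau]$ have total level at most $2y_\tau(i)$, so that segment pays at most
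$3y_\tau(i)$. A feasible path has disjoint segments and total price at most one.
Its penalties therefore sum to at most $3Z$. The regret is at most
$3(Z+\sum_t\min\{1,u_t\})$, and taking the infimum proves the claim. These bounds
hold pathwise, so they also cover predictable losses and paths. \qed

\section{Explicit rates}\label{app:rates}
Throughout this appendix $q_i=q$, and $d_t$ is the number of births at round $t$.

\subsection{Regular births}
\begin{lemma}\label{lem:regular}
Suppose the first $mn$ rounds form $m$ phases of length $n$, each opening with at
least $d$ births. If all prices are at most $1/S$, where $1\le S\le m$, then
\[
 \Gamma\ge\tfrac14\min\Bigl\{mn,\sqrt{dm\cdot mn\cdot\log(1+S)/q}\Bigr\}.
\]
\end{lemma}
\begin{proof}
Fix an admissible pair and number the phases $1,\ldots,m$. Call phase $j$
\emph{bad} if, for some $h\le j$, the $h$ phases ending at $j$ carry $z$-mass above
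$4hZ/m$. Choosing such blocks greedily from the right covers all bad phases by
disjoint blocks. Hence at most $m/4$ phases are bad, and at least $m/4$ phases
$j\ge m/2$ are not bad.

Let $t$ lie in such a phase and put $a=m/S\ge1$. For $1\le h\le j$, a card born at
the start of phase $j-h+1$ has $y_t(i)\le Z/S+4hZ/m\le4Z(a+h)/m$. Therefore
\[
 u_t\ge\frac{dm}{4qZ}\sum_{h=1}^j\frac1{a+h}
 \ge\frac{dm}{4qZ}\log\Bigl(1+\frac j{a+1}\Bigr)
 \ge\frac{dm}{4qZ}\log\Bigl(1+\frac S4\Bigr)\ge\frac A{16Z},
\]
where $A=dm\log(1+S)/q$. The objective in~\eqref{eq:gamma} is at least
$Z+\frac{mn}4\min\{1,A/(16Z)\}$, which is at least
$\frac14\min\{mn,\sqrt{mnA}\}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:budget}}
For the upper bound, take $\zeta>0$, $\lambda=\zeta K$ and
$z_t=\zeta d_t+\mathbf1\{t=1\}\zeta K/S$. Then $Z\le3\zeta K$, and the $k$th
youngest card in $\cI_t$ has $y_t(i)\ge\zeta(k+K/S)$. Thus
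\[
 u_t\le\frac1{q\zeta}\sum_{k=1}^K\frac1{k+K/S}\le\frac{\log(1+S)}{q\zeta}.
\]
Optimizing $\zeta$ gives $\Gamma\le2\sqrt{3KT\log(1+S)/q}$. Apply
Theorem~\ref{thm:main} and the trivial bound $\cR^*\le T$.

For the lower bound, put $m=\min\{K-1,T\}$, $n=\lfloor T/m\rfloor$ and
$d=\lfloor(K-1)/m\rfloor$. Open each of $m$ phases of length $n$ with $d$ births,
and make the other $K-dm\ge1$ cards initial. Then $mn\ge T/2$ and $dm\ge K/4$. Use
Lemma~\ref{lem:regular} with $S'=\min\{S,m\}$ in place of $S$. If $m=K-1$, then
$S'\ge S/2$, which gives the claimed rate. If $m=T$, then $dm\ge T$ and
$\Gamma\gtrsim T$. Theorem~\ref{thm:main} completes the proof. \qed

Taking $S=K$ makes every upgrade path feasible, so this argument also proves the
rate stated for the first concrete schedule.

\subsection{A tuning by birth counts and proof of Proposition~\ref{prop:online}}
Give the initial cards positive counters $k_1(i)$, and give unborn cards counter
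zero. At each round $t>1$, add $d_t$ to the counter of every card in $\cI_t$.
Suppose $\sum_{i\in\cI_t}1/k_t(i)\le H$ at all times. Run Algorithm~\ref{alg} with
$\beta=0$ and $r_t(i)=\kappa\sqrt{k_t(i)}$, where $\kappa>0$. For $t>1$,
\[
 r_t(i)-r_{t-1}(i)\le\kappa d_t/\sqrt{k_t(i)}.
\]
Lemma~\ref{lem:potential} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:count}
 \Reg(\mathbf v)\le2\kappa\Bigl(\sum_{i\in\cI_1}k_1(i)\Bigr)^{1/2}
 +2\kappa\sqrt H\sum_{t>1}d_t+\frac{T\sqrt H}{q\kappa}.
\end{equation}
For Proposition~\ref{prop:online}, choose $k_1(i)=d_1$. The $k$th youngest card then
has counter at least $k$, so $H=1+\log K$ is valid. The bound is at most
$\sqrt H(2\kappa K+T/(q\kappa))$. Take $\kappa=\sqrt{T/(2qK)}$. The counters use
only births that have already occurred. \qed

\section{The paid lower and upper bounds}\label{app:paid}
This appendix proves Theorem~\ref{thm:paid}. Every phase opens with at least
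$\lfloor B/(2m)\rfloor\ge B/(4m)$ births, and at least $B/2$ cards are initial.
Also $m\le\min\{T,\sqrt{BT}\}$.

\paragraph{Lower bound before switching charges.}
Let $\cR_{\rm base}$ be the minimax regret against $\cV_R$ for binary table losses
alone. This class contains all upgrade paths. Theorem~\ref{thm:lower} and
Lemma~\ref{lem:regular}, with zero prices and $S=m$, give
$\cR_{\rm base}\gtrsim\min\{T,\sqrt{BT\log(1+m)/q}\}$.

For a second bound, give every noninitial card loss one. Such cards cannot help the
learner, which could play an initial card instead and simulate their feedback. In
each epoch, draw an independent table from Theorem~\ref{thm:lower} for the initial
cards and horizon $T/R$. Earlier epochs act only as private randomness, so the
learner's expected loss is at least $T/2$. The comparator paths concatenate to a
member of $\cV_R$. Lemma~\ref{lem:regular} with one phase gives
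$\cR_{\rm base}\gtrsim\min\{T,\sqrt{RBT/q}\}$. Together,
\[
 \cR_{\rm base}\gtrsim\min\{T,\sqrt{DT/q}\}.
\]

\paragraph{Removing the boundary term.}
A comparator switches fewer than $m$ times, so
$\cR_{\rm base}\le2\cR^*_{\rm paid}+m$. The second construction, applied to the
whole horizon as one epoch, has a comparator that never switches. It gives
$\cR^*_{\rm paid}\gtrsim\min\{T,\sqrt{BT/q}\}\ge m$. Hence
$\cR^*_{\rm paid}\gtrsim\cR_{\rm base}$.

\paragraph{Upper bound on table losses.}
Put $L=1+\log(4m)$. Restart the birth-count tuning in every epoch, treating all
cards then available as initial with counter $B/L$. These cards contribute at most
$L$ to $\sum_i1/k_t(i)$. Among cards born later in the epoch, the youngest batch has
some size $d\ge B/(4m)$ and contributes one. The rest contribute at most
$\sum_{d<k\le B}1/k\le\log(4m)$. Thus $H=2L$ is valid. Summing~\eqref{eq:count} over
epochs bounds the table regret by
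\[
 2\kappa\Bigl(\frac{RB}{\sqrt L}+B\sqrt{2L}\Bigr)+\frac{T\sqrt{2L}}{q\kappa}.
\]
At the best $\kappa$ this is $\lesssim\sqrt{B(R+L)T/q}\lesssim\sqrt{DT/q}$.

\paragraph{Counting switches.}
With this tuning, $x_t$ and $p_t$ change only at a phase start or just after an
observation. Redraw the card only at those times. Erasures are independent of the
held card because $q_i=q$. So, given all observed cards and losses and the erasure
pattern so far, the held card still has law $p_t$. The table and comparator are
fixed, and Step~3 of the proof of Lemma~\ref{lem:potential} applies unchanged. The
expected number of switches is at most $qT+m$. Since $m\le\sqrt{DT/q}$,
\[
 \cR^*_{\rm paid}\lesssim\sqrt{DT/q}+qT.
\]
If $q^3T\le D$, then $qT\le\sqrt{DT/q}$, which proves the matching bound.
Otherwise, discard observations independently to lower their probability to
$q'=(D/T)^{1/3}<q$. Both terms then equal $D^{1/3}T^{2/3}$. Finally, regret never
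exceeds $T$. \qed

\end{document}
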